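# A short proof of asymptotic normality, with a corrected covariance, for longitudinal single-index quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Lv and Guo (2019) estimate the index coefficients of a longitudinal single-index quantile model from smoothed estimating equations, weighted through the modified Cholesky decomposition. Their main theorem gives a normal limit for the estimator. In this paper, we give a short proof of asymptotic normality for the solutions near the true parameter, over their whole range of knots and bandwidths. All fitted values and instruments lie in polynomially many linear spaces of small dimension, so a union bound linearizes all the equations at once. Two examples show that the theorem cannot be proved exactly as printed. Firstly, kernels of order above two require a smoother error density. Secondly, the printed covariance omits a weighted projection of the centered covariates. With the first amendment, we obtain the published limit when this projection vanishes and the corrected limit when it is Lipschitz.

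**Keywords** B-spline · Estimating equations · Longitudinal data · Modified Cholesky decomposition · Quantile regression · Single-index models

## 1 Introduction

A single-index quantile model lets a conditional quantile depend on the covariates through an unknown function of one linear combination; see Ma and He (2016) for independent data. With repeated measurements, precision can be gained by weighting each subject with an inverse covariance matrix, as in the generalized estimating equations (GEE) of Liang and Zeger (1986). Pourahmadi (1999) and Zhang and Leng (2012) modeled such matrices through Cholesky factors. Lv and Guo (2019) combined these ideas with splines and a smoothed quantile score. Their main result, Theorem 4, states that the resulting index estimator satisfies
$$
\sqrt n(\bar\beta-\beta_0)\xrightarrow{d}\mathrm N(0,J\Gamma^{-1}J^T),\tag{1}
$$
with $J$ and $\Gamma$ as defined below. Their argument passes through a working independence estimator, its smoothed version, and the convergence of a kernel Jacobian. It relies on results of Jung (1996), Horowitz (1998) and Lv et al. (2017).

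The closest other work is Zhao et al. (2017), who proved asymptotic normality for this model by a projection technique, with a specified working correlation and a different smoothing. For mean regression, Huang et al. (2007) and Cheng et al. (2014) identified the weighted projection that governs spline GEE, the latter using empirical process theory for clustered data. Chen et al. (2015) studied single-index GEE with local linear smoothing. Recently, Zhang et al. (2026) treated profile spline GEE for single-index mean models, assuming a spline bias of smaller order than $n^{-1/2}$. That assumption is not available for (1).

In this paper, we analyze the equations of Lv and Guo directly. The proof is simpler in three respects. Firstly, once each observation is assigned to a knot interval, the fitted values and instruments are polynomials in the covariates. There are only polynomially many assignments, so elementary tail bounds give a uniform linearization, without chaining or a quoted equicontinuity theorem. Secondly, this one linearization gives the rate of the link estimator, the existence of a solution and the limit law. No auxiliary index estimator is needed, and root-$n$ consistency is proved rather than assumed. Thirdly, we differentiate neither the profile estimator nor the sample score, so the bandwidth may decrease arbitrarily fast.

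The ingredients are known. The projection comes from the papers above, and counting sign patterns is classical (Cover 1965). Covering arguments for quantile splines appear in He and Shi (1994), and boundary sign conditions for GEE roots in Wang (2011). Our contribution is their combination and the correction that it reveals.

The correction is needed because (1) is false under its printed conditions. We impose the usual density smoothness for higher-order kernels, which is no extra requirement for second-order kernels. We then prove (1) for local solutions whenever a projection $\phi_n$ vanishes. More generally, if $\phi_n$ is uniformly Lipschitz, we find the correct limit and show that (1) holds exactly when $\phi_n\to0$ in $L^2$.

Section 2 gives the model and the estimating equations. Section 3 treats the covariance model, and Sect. 4 states the main theorem. Section 5 contains the two counterexamples. The conditions and proofs are collected in the Appendix.

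## 2 Estimation procedure

Consider independent subjects following
$$
Y_{ij}=g_0(U_{ij})+\varepsilon_{ij},\qquad U_{ij}=X_{ij}^T\beta_0,\qquad i=1,\dots,n,\quad j=1,\dots,m_i,
$$
where $X_{ij}\in\mathbb R^p$ and the $m_i$ are bounded. The subjects need not be identically distributed. Let $\mathcal D$ denote all the covariates, including those of Sect. 3. Given $\mathcal D$, the error $\varepsilon_{ij}$ has distribution function $F_{ij}$ and density $f_{ij}$, with $F_{ij}(0)=\tau\in(0,1)$.

Dropping the subscript $j$ means stacking the rows of one subject, and dropping $i$ as well means stacking all subjects. Functions act row by row, and $|\cdot|$ is the Euclidean norm.

### 2.1 The index coefficients and the spline space

We have $|\beta_0|=1$ and $\beta_{0r}>0$ for some $r$. Let $\alpha$ be $\beta$ with its $r$th component deleted, so that $\beta_r=(1-|\alpha|^2)^{1/2}$. Put $J_\alpha=\partial\beta/\partial\alpha^T$ and $J=J_{\alpha_0}$.

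Let $\mathcal S$ be the splines of order $q$ with $N_n$ interior knots on the support $[a,b]$ of the index. If an index value falls outside $[a,b]$, the end polynomial is continued. The norm of $L^2[a,b]$ is $\|\cdot\|_2$. For each $\beta$, we estimate $g_1(t)=E(X_{ij}\mid U_{ij}=t)$ by the componentwise least squares spline fit $\hat g_1$ of $X_{ij}$ on $X_{ij}^T\beta$.

### 2.2 The smoothed estimating equations

For a kernel $K$ and a bandwidth $h$, define
$$
\psi(x)=\mathbb 1\{x<0\}-\tau,\qquad \psi_h(x)=\int K(y)\psi(x-hy)\,dy .
$$
Let $\Lambda_i=\operatorname{diag}\{f_{ij}(0)\}$, which is treated as known, as in the theory of Lv and Guo. Let $\hat\Sigma_i$ be the estimator of $\Sigma_i=\operatorname{Cov}\{\psi(\varepsilon_i)\mid\mathcal D\}$ given in Sect. 3. For a candidate $(\alpha,g)$ with $g\in\mathcal S$, the score of an instrument $v$ is
$$
S(v)=\frac1n\sum_{i=1}^n v_i^T\Lambda_i\hat\Sigma_i^{-1}\psi_h\{Y_i-g(X_i\beta)\}.
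$$
Let $\hat Z$ have rows $g'(X_{ij}^T\beta)\{X_{ij}-\hat g_1(X_{ij}^T\beta)\}^TJ_\alpha$. Equations (8) and (9) of Lv and Guo, which define $(\bar\alpha,\bar g)$ and hence $\bar\beta$, are
$$
S\{s(X\beta)\}=0\quad\text{for all }s\in\mathcal S,\tag{2}
$$
$$
S(\hat Z)=0.\tag{3}
$$

## 3 Estimation of the within-subject covariance matrix

For $\eta=(\gamma^T,\lambda^T)^T$, the modified Cholesky model is $\Sigma_i(\eta)=L_iD_iL_i^T$. Here $L_i$ is unit lower triangular with entries $w_{ijk}^T\gamma$ for $k<j$, and $D_i=\operatorname{diag}\{\exp(z_{ij}^T\lambda)\}$, where $w_{ijk}$ and $z_{ij}$ are covariates.

Put $e_i=L_i^{-1}\psi(\varepsilon_i)$ and $\dot e_i=\partial e_i/\partial\gamma^T$, and let $R_i$ be a fixed working correlation matrix. Up to constant factors, Eqs. (6) and (7) of Lv and Guo are
$$
T(\eta)=\frac1n\sum_{i=1}^n\begin{pmatrix}\dot e_i^TD_i^{-1}e_i\\ z_i^TR_i^{-1}(\mathbf 1-D_i^{-1}e_i^2)\end{pmatrix}=0,\tag{4}
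$$
where the square is taken entrywise. A solution $\hat\eta$ gives $\hat\Sigma_i=\Sigma_i(\hat\eta)$.

**Theorem 1** *Under conditions (C4) and (C5) in the Appendix, there is a fixed ball about the true value $\eta_0$ in which (4) has a solution with probability tending to one. Any solution in this ball satisfies $\hat\eta-\eta_0=O_p(n^{-1/2})$. If the errors in (4) are replaced by residuals with $n^{-1}\sum_{i,j}(\tilde\varepsilon_{ij}-\varepsilon_{ij})^2=o_p(n^{-1/2})$, the same holds with the rate $o_p(n^{-1/6})$.*

The slower rate is all that we need below.

## 4 Asymptotic properties of the index estimator

Put $\tilde X_{ij}=X_{ij}-g_1(U_{ij})$, and let $Z$ have rows $g_0'(U_{ij})\tilde X_{ij}^TJ$. Define
$$
A_i=\Lambda_i\Sigma_i^{-1},\qquad W_i=\Lambda_i\Sigma_i^{-1}\Lambda_i,\qquad \Gamma_n=\frac1n\sum_{i=1}^nE(Z_i^TW_iZ_i).
$$
The matrix $\Gamma$ in (1) is the limit of $\Gamma_n$. As (1) presupposes, we assume that it exists and is positive definite.

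Under (C1), (C4) and (C5), the quadratic form $k\mapsto n^{-1}\sum_iE\{k(U_i)^TW_ik(U_i)\}$ is equivalent to $\|k\|_2^2$, uniformly in $n$. Orthogonal projection therefore gives a unique row vector $\phi_n$ of functions in $L^2[a,b]$ such that $V=Z-\phi_n(U)$ satisfies
$$
\sum_{i=1}^nE\{V_i^TW_ik(U_i)\}=0\quad\text{for all }k\in L^2[a,b].\tag{5}
$$
Its information matrix is
$$
\Gamma_n^*=\frac1n\sum_{i=1}^nE(V_i^TW_iV_i)=\Gamma_n-\frac1n\sum_{i=1}^nE\{\phi_n(U_i)^TW_i\phi_n(U_i)\}.\tag{6}
$$
Since $E(Z_{ij}\mid U_{ij})=0$, we have $E(V_i^TV_i)\ge E(Z_i^TZ_i)$. Hence $c\Gamma_n\le\Gamma_n^*\le\Gamma_n$ for some $c>0$.

With $d$ the smoothness of $g_0$ in (C2), put
$$
\rho_n=\sqrt{N_n/n}+N_n^{-d},\qquad
\mathcal N_n=\{(\alpha,g):|\alpha-\alpha_0|\le\rho_n,\ g\in\mathcal S,\ \|g-g_0\|_2\le n^{-1/3}\}.
$$

**Theorem 2** *Assume (C1)–(C7) and $n^{1/(2d+2)}\ll N_n\ll n^{1/4}$. Let $\hat\eta-\eta_0=o_p(n^{-1/6})$, as holds for either estimator in Theorem 1. Suppose that $\phi_n=0$ or, more generally, that $\phi_n$ is Lipschitz uniformly in $n$.*

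*(i) If $q\ge3$, then (2) and (3) have a solution in $\mathcal N_n$ with probability tending to one. If $q=2$, where $\hat Z$ can be discontinuous in $\beta$, the same holds with (3) relaxed to $S(\hat Z)=o_p(n^{-1/2})$.*

*(ii) Every sequence of such solutions satisfies $\|\bar g-g_0\|_2=O_p(\rho_n)$ and*
$$
\sqrt n\,(\Gamma_n^*)^{1/2}(\bar\alpha-\alpha_0)\xrightarrow{d}\mathrm N(0,\mathbf I_{p-1}).
$$
*If $\Gamma_n^*\to\Gamma^*$, then $\sqrt n(\bar\beta-\beta_0)\xrightarrow{d}\mathrm N(0,J(\Gamma^*)^{-1}J^T)$.*

*(iii) The limit (1) holds if and only if $\|\phi_n\|_2\to0$. In particular, it holds when $\phi_n=0$.*

**Remark 1** By (5), $\phi_n=0$ whenever $E(\tilde X_i\mid U_i,W_i)=0$. For example, this holds if $W_i$ is independent of $X_i$ and the covariates $X_{ij}$ are either independent across visits or constant across visits. The Lipschitz condition is the weighted analogue of the condition on $g_1$ in (C2); compare condition C8′ of Cheng et al. (2014). We make no claim when it fails.

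**Remark 2** The original theorem is also local. Lv and Guo restrict $\beta$ to a root-$n$ neighborhood and work with a link estimator of error $O_p(\rho_n)$. Since $n^{-1/2}\ll\rho_n\ll n^{-1/3}$, such estimators lie in $\mathcal N_n$ with probability tending to one. Our proof also shows that, with probability tending to one, (2) has a solution in $\mathcal N_n$ for every $|\alpha-\alpha_0|\le\rho_n$. So the restriction on $g$ is automatic if that solution is unique.

## 5 Two examples

Both examples satisfy the printed conditions of Lv and Guo. We take identically distributed subjects with $m_i=2$, $\tau=1/4$, $\beta_0=(1,0,0)^T$ and $g_0(t)=t$. We use cubic splines with $N_n\asymp n^{1/5}$ equally spaced knots.

Each $X_{ij}$ is uniform on the unit sphere of $\mathbb R^3$. Hence $X_{ij}^T\beta$ is uniform on $[-1,1]$ for every unit vector $\beta$, and $g_1(t)=(t,0,0)^T$. Let $F_0$ be the normal distribution function with unit variance and $F_0(0)=\tau$, and let $f_0$ be its density.

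Take $w_{i21}=1$ and $z_i=R_i=\mathbf I_2$, so that the Cholesky model contains every positive definite $2\times2$ matrix. In both examples $\psi(\varepsilon_i)$ takes four values with positive probability. Because $\tau\ne1/2$, the constant and the three components of a summand of $T(\eta_0)$ span all functions on these four points. The covariance matrix required in (C5) is therefore positive definite.

**Example 1** (The covariance in (1) can be wrong.) Let $X_{i1}=(x_1,x_2,x_3)^T$ and $X_{i2}=(x_2,x_1,x_3)^T$. Let $\varepsilon_i$ be bivariate normal with margins $F_0$, independent of $X_i$. Choose its correlation so that the two components of $\psi(\varepsilon_i)$ have correlation $\gamma\in(0,1)$. Use any second-order kernel and $h=n^{-0.3}$. With $\omega=f_0(0)^2/\{\tau(1-\tau)\}$,
$$
U_i=\begin{pmatrix}x_1\\x_2\end{pmatrix},\qquad
Z_i=\begin{pmatrix}x_2&x_3\\x_1&x_3\end{pmatrix},\qquad
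W_i=\frac{\omega}{1-\gamma^2}\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}.
$$
The projection is $\phi_n(t)=(-\gamma t,0)$. Indeed, this choice gives
$$
W_iV_i=\omega\begin{pmatrix}x_2&x_3/(1+\gamma)\\x_1&x_3/(1+\gamma)\end{pmatrix},
$$
whose $j$th row has mean zero given $U_{ij}$, so (5) holds. It follows that
$$
\Gamma=\frac{2\omega}3\operatorname{diag}\Big(\frac1{1-\gamma^2},\frac1{1+\gamma}\Big),\qquad
\Gamma^*=\frac{2\omega}3\operatorname{diag}\Big(1,\frac1{1+\gamma}\Big).
$$
By Theorem 2, $\sqrt n\,\bar\beta_2$ has asymptotic variance $3/(2\omega)$. Formula (1) gives $3(1-\gamma^2)/(2\omega)$, which is too small by an arbitrarily large factor as $\gamma\to1$.

The gap in the original proof is that the subject scores are treated as independent, although they share the fitted link function. The projection $\phi_n$ measures the first-order effect of that fit.

**Example 2** (Higher-order kernels need more smoothness.) Let the two visits be independent, with
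$$
F_{ij}(t)=F_0(t)+\epsilon X_{ij2}|t|^{5/2}\chi(t).
$$
Here $X_{ij2}$ is the second component of $X_{ij}$, the function $\chi$ is smooth, compactly supported and equal to one near zero, and $\epsilon>0$ is small. Then $f_{ij}$ and $f_{ij}'$ are bounded and continuous, $f_{ij}(0)=f_0(0)$, and $\phi_n=0$.

Take the fourth-order kernel $K(y)=\frac38(3-5y^2)$ on $[-1,1]$ and $h=n^{-1/5}$, so that $nh^8\to0$. Since $\int K(y)|y|^{5/2}dy=-3/77$,
$$
E\{\psi_h(\varepsilon_{ij})\mid\mathcal D\}=-\tfrac3{77}\epsilon X_{ij2}n^{-1/2}+O(h^4),\qquad
\int K(y)f_{ij}(hy)\,dy=f_0(0)+O(h^4).
$$
Thus the bounds (9) in the Appendix hold, and with them the expansion (17). That expansion shows that $\sqrt n\,\bar\beta_2$ has a normal limit with mean $3\epsilon/\{77f_0(0)\}\neq0$, contrary to (1).

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Bounds in the following conditions are uniform in $i$, $j$, $n$ and the covariates.

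(C1) The $X_{ij}$ are bounded. Each $U_{ij}$ has support $[a,b]$, on which its density is bounded above and away from zero.

(C2) The function $g_0$ has $d$ continuous derivatives on $[a,b]$, where $2\le d\le q$. The function $g_1$, common to all $i$ and $j$, is Lipschitz.

(C3) The ratio of the largest to the smallest knot spacing is bounded.

(C4) The $f_{ij}$ are bounded and $f_{ij}(0)\ge c$. On a fixed neighborhood of zero, they have bounded derivatives up to order $\nu-1$, with $\nu$ as in (C6).

(C5) We have $\Sigma_i=\Sigma_i(\eta_0)$, with bounded $z_{ij}$ and $w_{ijk}$. The eigenvalues of $\Sigma_i$ and $R_i$ lie in $[c,C]$. The covariance matrix of $\sqrt n\,T(\eta_0)$ has a positive definite limit.

(C6) The kernel $K$ is bounded, supported on $[-1,1]$ and of order $\nu\ge2$. In particular, $\int K=1$ and $\int y^lK(y)\,dy=0$ for $1\le l<\nu$.

(C7) The bandwidth satisfies $h>0$ and $nh^{2\nu}\to0$.

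These follow the conditions of Lv and Guo and the standing assumptions of their Sect. 3. We have made explicit what their argument uses tacitly: conditioning on the covariates, the support $[a,b]$, the inequality $d\le q$, the lower bound on $f_{ij}(0)$, the bound on $f'_{ij}$ near zero, and the bounds on $z_{ij}$, $w_{ijk}$ and $R_i$. The higher derivatives in (C4) for $\nu>2$ are a real addition, of the kind assumed by Horowitz (1998). Example 2 shows that they cannot simply be omitted.

**Notation.** Write $N=N_n$, $\rho=\rho_n$ and $\kappa=N\rho+N^{-1}$. The knot condition and $d\ge2$ give
$$
\log n=o(N),\qquad n^{-1/2}\ll\rho\ll n^{-1/3},\qquad \sqrt N\kappa\to0,\qquad \sqrt n\rho\kappa\to0.\tag{7}
$$
For the last two, note that $\sqrt N\kappa=N^2/\sqrt n+N^{3/2-d}+N^{-1/2}$ and $\sqrt nN^{-d}\kappa\le N^{3/2-d}+2\sqrt nN^{-d-1}$.

For stacked arrays, put $\langle v,w\rangle=n^{-1}v^Tw$ and $\|v\|^2=\operatorname{tr}\langle v,v\rangle$, and let $\|v\|_\infty$ be the largest absolute entry. The matrices $A$, $W$ and $\Lambda$ are block diagonal with blocks $A_i$, $W_i$ and $\Lambda_i$. Set
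$$
\Delta=\alpha-\alpha_0,\qquad u=X\beta,\qquad \delta=g(u)-g_0(U),\qquad \xi=\psi_h(\varepsilon).
$$
By (6), $\|\phi_n\|_2$ is bounded. Under the Lipschitz assumption, $\phi_n$ and the entries of $V$ are therefore bounded. Probabilities are outer probabilities where necessary.

**Standard tools.** Besides the Lindeberg central limit theorem, we use the following.

*Splines.* For $|\Delta|\le\rho$ and large $n$, all $u_{ij}$ lie in $I=[a-1/N,b+1/N]$. The interior knots cut $I$ into cells $I_l$. Extend $g_0$ to $I$ by its Taylor polynomials at $a$ and $b$, and extend $g_1$ and $\phi_n$ by constants. Sup norms of functions are taken over $I$.

A function with Lipschitz $(l-1)$th derivative, $1\le l\le q$, has a spline approximation with uniform error $O(N^{-l})$. If $l\ge2$, the error in the first derivative is $O(N^{1-l})$ (de Boor 2001, Chap. XII; Schumaker 2007, Chap. 6). Let $s_0$, $s_1$ and $s_\phi$ be such approximations to $g_0$, $g_1$ and $\phi_n$, with $l=d$, $1$ and $1$.

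Let $\mathcal P\supset\mathcal S$ be the piecewise polynomials of degree below $q$ on the cells. Rescaling a cell and using the equivalence of norms on polynomials gives
$$
\sup_{I_l}\{s^2+N^{-2}(s')^2\}\le CN\int_{I_l\cap[a,b]}s^2,\qquad s\in\mathcal P.\tag{8}
$$

*Tail bounds.* Let $\theta_i$ be independent and centered, with $|\theta_i|\le b_i\le B$ and total variance at most $\sigma^2$. The inequalities of Hoeffding and Bernstein bound $P(|\sum\theta_i|>t)$ by $2\exp\{-t^2/(2\sum b_i^2)\}$ and $2\exp\{-t^2/(2\sigma^2+2Bt/3)\}$, respectively (Boucheron et al. 2013, Chap. 2). By comparing volumes, any subset of a ball of radius $R$ in a $k$-dimensional normed space contains an $\epsilon$-net of at most $(1+2R/\epsilon)^k$ points.

*Zeros.* Let $\Phi$ be a continuous vector field on a product of closed Euclidean balls with centers $c_l$. Suppose that $(x_l-c_l)^T\Phi_l(x)>0$ whenever $x_l$ is on the boundary of its ball. Then $\Phi$ has a zero. Indeed, if $\Pi$ is the nearest point map onto the product, Brouwer's theorem gives a fixed point of $x\mapsto\Pi\{x-\Phi(x)\}$. The sign condition forces it to be interior, so $\Phi$ vanishes there.

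**The smoothed score.** Put
$$
\mu_{ij}(t)=E\{\psi_h(\varepsilon_{ij}-t)\mid\mathcal D\}=\int K(y)F_{ij}(t+hy)\,dy-\tau .
$$
Taylor's formula gives $\mu_{ij}(0)=O(h^\nu)$ and $\mu_{ij}'(0)=f_{ij}(0)+O(h^{\nu-1})$. Also, $\mu_{ij}'$ is bounded everywhere and Lipschitz near zero. By (C7),
$$
|\mu_{ij}(0)|\le Cn^{-1/2},\qquad |\mu_{ij}(t)-\mu_{ij}(0)-f_{ij}(0)t|\le C(n^{-1/4}|t|+t^2).\tag{9}
$$
Up to and including (17), the derivatives in (C4) enter only through (9).

Next put $\Omega(x,t)=\int|K(y)|\mathbb 1\{|x-hy|\le t\}\,dy$, which is bounded. For any $|x'-x|\le t$ and any real $t_0$,
$$
|\psi_h(x')-\psi_h(x)|\le\Omega(x,t),\qquad E\{\Omega(\varepsilon_{ij}-t_0,t)\mid\mathcal D\}\le Ct.\tag{10}
$$
The constant does not depend on $h$.

Both lemmas below assume the conditions of Theorem 2. The first concerns only the covariates.

**Lemma 1** *The following hold uniformly in $|\Delta|\le\rho$.*

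*(i) With probability tending to one, all $s\in\mathcal S$ satisfy $c\|s\|_2\le\|s(u)\|\le C\|s\|_2$ and $\|s'(u)\|\le CN\|s\|_2$.*

*(ii) Let $Q$ be a column of $\tilde X$ or of $WV$. Then $\langle Q,k(U)\rangle=O_p(\rho)\|k\|_2$, uniformly over $k$ in any given nonrandom subspace of $L^2[a,b]$ of dimension $O(N)$.*

*(iii) $\|\hat g_1(u)-g_1(U)\|=O_p(\kappa)$ and $\|\hat g_1\|_\infty=O_p(1)$.*

*Proof* (i) By (8), an orthonormal basis $(k_l)$ of $\mathcal P$ satisfies $\sum_lk_l^2\le CN$. The Gram matrix of the vectors $k_l(U)$ therefore has expected squared Frobenius distance $O(N^2/n)=o(1)$ from its mean. By (C1), this mean has eigenvalues in $[c,C]$. So, with probability tending to one, $\|s(U)\|\asymp\|s\|_2$ on $\mathcal P$.

Taking $s$ to be the indicator of a cell shows that each cell contains $O(n/N)$ of the $U_{ij}$. This remains true along the segment from $U$ to $u$, since each point moves by $O(\rho)=o(1/N)$. Summing (8) over the cells gives both upper bounds along this segment. Integrating the bound for $s'$ gives
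$$
\|s(u)-s(U)\|\le CN\rho\|s\|_2,\qquad s\in\mathcal S.\tag{11}
$$
The lower bound follows because $N\rho\to0$.

(ii) For an orthonormal basis $(k_l)$ of the subspace, each $\langle Q,k_l(U)\rangle$ has mean zero, by the definition of $\tilde X$ or by (5). Its variance is $O(1/n)$. Hence $\sum_l\langle Q,k_l(U)\rangle^2=O_p(N/n)$, and the Cauchy–Schwarz inequality applies.

(iii) Work with one component and put $s=\hat g_1-s_1$. The normal equations give
$$
\|s(u)\|^2=\langle s(U),\tilde X\rangle+\langle s(u)-s(U),\tilde X\rangle+\langle s(u),g_1(U)-s_1(u)\rangle .
$$
By (ii), (11) and $\|g_1(U)-s_1(u)\|_\infty\le C/N$, the right side is $O_p(\kappa)\|s\|_2$. Thus $\|s\|_2=O_p(\kappa)$ by (i), and $\|s\|_\infty=O_p(\sqrt N\kappa)=o_p(1)$ by (8). Both claims follow. □

We now linearize the score. Let $\mathcal V_\beta$ be the span of $g_0(U)$, the columns of $V$, and the vectors
$$
\big(P(X_{ij})\,\mathbb 1\{X_{ij}^T\beta\in I_l\}\big)_{i,j},
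$$
where $I_l$ is a cell and $P$ is a polynomial on $\mathbb R^p$ of degree at most $2q$. This space has dimension $O(N)$. It contains $\delta$, the columns of $\hat Z$, and $s(u)$ for every $s\in\mathcal S$.

**Lemma 2** *Uniformly over $(\alpha,g)\in\mathcal N_n$ and $v\in\mathcal V_\beta$,*
$$
S(v)=\langle v,A\xi+W\delta\rangle+o_p(n^{-1/2})\|v\|_\infty .
$$
*With probability tending to one, all these $v$ also satisfy $|\langle v,A\xi\rangle|\le C\rho\|v\|$.*

*Proof* Condition on $\mathcal D$, on the event of Lemma 1(i). We have
$$
\delta=(g-s_0)(u)+\{s_0(u)-g_0(U)\},\qquad \|s_0(u)-g_0(U)\|_\infty\le C\rho .\tag{12}
$$
Hence $\|\delta\|\le C_0n^{-1/3}$ on $\mathcal N_n$, for a constant $C_0$.

*Counting the spaces.* The space $\mathcal V_\beta$ depends on $\beta$ only through the signs of the differences between the $X_{ij}^T\beta$ and the knots. These are $O(nN)$ affine functions of $\beta$. Let $\pi(L,p)$ be the largest number of sign patterns of $L$ affine functions on $\mathbb R^p$. Adding one hyperplane shows that $\pi(L,p)\le\pi(L-1,p)+2\pi(L-1,p-1)$, so $\pi(L,p)=O(L^p)$. There are thus at most $n^C$ spaces $\mathcal V_\beta$.

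Let $A(\eta)$ have blocks $\Lambda_i\Sigma_i(\eta)^{-1}$. Let $\mathcal U$ be the union of the spaces
$$
\mathcal V_\beta+A^T\mathcal V_\beta+A(\eta)^T\mathcal V_\beta ,
$$
over $|\Delta|\le\rho$ and over $\eta$ in a grid of mesh $1/n$ in the unit ball about $\eta_0$. This is a union of at most $n^C$ spaces of dimension $O(N)$, determined by $\mathcal D$.

Put $\zeta(x)=\psi_h(\varepsilon-x)-\xi-\Lambda x$. We claim that, with probability tending to one,
$$
|\langle v,\xi\rangle|\le C\rho\|v\|,\qquad |\langle v,\zeta(x)\rangle|\le Cn^{-0.51}\|v\|_\infty\tag{13}
$$
for all $v,x\in\mathcal U$ with $\|x\|\le C_0n^{-1/3}$.

*The first bound.* Take a $1/2$-net of the $\|\cdot\|$-unit sphere of each space. Since $\log n=o(N)$, these nets have at most $e^{CN}$ points in all. At each point, $\langle v,\xi\rangle$ has mean $O(n^{-1/2})$ by (9). By Hoeffding's inequality, applied to the subjects, it deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. Take $t$ to be a large multiple of $\sqrt{N/n}$. The norm of a linear functional is at most twice its largest absolute value on the net, so the first bound follows.

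*The second bound.* Take $1/n$-nets, in the sup norm, of $\{v\in\mathcal U:\|v\|_\infty\le1\}$ and of $\{x\in\mathcal U:\|x\|\le C_0n^{-1/3}\}$. The latter set has sup norm radius $O(n^{1/6})$, so there are at most $e^{CN\log n}$ pairs of net points. Fix one such pair $(v,x)$.

By (9), the mean of $\langle v,\zeta(x)\rangle$ is $O(n^{-1/4}\|x\|+\|x\|^2)=O(n^{-7/12})$. By (10), the variance of $n\langle v,\zeta(x)\rangle$ is at most $C\sum_{i,j}|x_{ij}|\le Cn^{2/3}$. Also by (10), the sum $H(x)=\sum_{i,j}\Omega(\varepsilon_{ij}-x_{ij},1/n)$ has bounded mean and variance. In both sums the centered contributions of the subjects are bounded. Bernstein's inequality with $t=n^{0.49}$ gives
$$
|\langle v,\zeta(x)\rangle|+H(x)/n\le Cn^{-0.51}
$$
outside an event of probability $4\exp(-cn^{0.3})$. Since $N\log n=o(n^{0.3})$, this holds for all pairs at once with probability tending to one.

By (10), moving $v$ and $x$ by at most $1/n$ in the sup norm changes $\langle v,\zeta(x)\rangle$ by at most $C\{1+H(x)\}/n$. This proves (13).

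*The estimated weights.* Let $\tilde A$ be $A(\eta)$ at the grid point nearest to $\hat\eta$. The blocks of $A(\eta)$ are bounded and Lipschitz near $\eta_0$, and $\psi_h$ is bounded. Hence, for $v\in\mathcal V_\beta$,
$$
S(v)=\langle v,A\xi+W\delta\rangle+\langle(\tilde A-A)^Tv,\xi+\Lambda\delta\rangle+\langle\tilde A^Tv,\zeta(\delta)\rangle+O_p(n^{-1})\|v\|_\infty .
$$
The vectors $A^Tv$, $\tilde A^Tv$, $(\tilde A-A)^Tv$ and $\delta$ all belong to $\mathcal U$. By (13), the second term is $o_p(n^{-1/6})\,n^{-1/3}\|v\|$, and the third is $O_p(n^{-0.51})\|v\|_\infty$. This proves the expansion. The last assertion is the first bound of (13) applied to $A^Tv$. □

**Proof of Theorem 1** Differentiating $e_i=L_i^{-1}\psi(\varepsilon_i)$ shows that the first and second derivatives of $e_{ij}$ in $\gamma$ are linear combinations of the $e_{ik}$ with $k<j$. At $\eta_0$ we have $E(e_ie_i^T\mid\mathcal D)=D_i$, so these derivatives are conditionally orthogonal to $e_{ij}$. Therefore $ET(\eta_0)=0$, and the expected Jacobian of $T$ at $\eta_0$ is block diagonal, with blocks
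$$
\frac1n\sum_iE(\dot e_i^TD_i^{-1}\dot e_i),\qquad \frac1n\sum_iE(z_i^TR_i^{-1}z_i).
$$
As $e_i$ is bounded, the Cauchy–Schwarz inequality shows that each block dominates a positive multiple of the corresponding block of $\operatorname{Cov}\{\sqrt nT(\eta_0)\}$. By (C5), both are uniformly positive definite for large $n$.

The summands of $T$ and their first two derivatives are bounded near $\eta_0$. Chebyshev's inequality and Taylor's formula then give, on a small fixed ball and with probability tending to one,
$$
(\eta-\eta_0)^TT(\eta)\ge c|\eta-\eta_0|^2-O_p(n^{-1/2})|\eta-\eta_0|.\tag{14}
$$
On the boundary this is the sign condition for a zero. At any zero it gives the rate.

Using residuals changes $T$, uniformly on the ball, by at most $C/n$ times the number of changed signs. For any $t>0$, this is at most
$$
Cn^{-1}\#\{(i,j):|\varepsilon_{ij}|\le t\}+C\|\tilde\varepsilon-\varepsilon\|^2/t^2 .
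$$
The first term has mean at most $Ct$. Taking $t$ to be an arbitrarily small multiple of $n^{-1/6}$ shows that the change is $o_p(n^{-1/6})$. So (14) holds with this rate in place of $O_p(n^{-1/2})$. □

**Proof of Theorem 2**

*Step 1: the link equation.* Put $s=g-s_0$ and apply Lemma 2 to $v=s(u)$. By (8), $\|v\|_\infty\le C\sqrt N\|s\|_2$. Using (12) and Lemma 1(i), we get, with probability tending to one and throughout $\mathcal N_n$,
$$
S\{s(u)\}\ge c\|s\|_2^2-C\rho\|s\|_2 .\tag{15}
$$
Fix $C_1$ such that the right side is positive for $\|s\|_2\ge C_1\rho$. Every solution of (2) in $\mathcal N_n$ then belongs to
$$
\mathcal K=\{|\Delta|\le\rho\}\times\{g\in\mathcal S:\|g-s_0\|_2\le C_1\rho\},
$$
which is a subset of $\mathcal N_n$ for large $n$. This gives the rate of $\bar g$.

*Step 2: the index equation.* Put $\hat V=\hat Z-s_\phi(u)$. Under (2) we have $S(\hat Z)=S(\hat V)$, so it suffices to study $S(\hat V)$. All bounds in this step are uniform on $\mathcal K$.

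By (8), (12) and Lemma 1(i),
$$
\|\delta\|\le C\rho,\qquad \|g'(u)-g_0'(U)\|\le CN\rho,\qquad \|g'-g_0'\|_\infty\le CN^{3/2}\rho\to0 .
$$
We also have $J_\alpha-J=O(\rho)$ and $\|s_\phi(u)-\phi_n(U)\|_\infty\le C/N$. Together with Lemma 1(iii), these bounds give $\|\hat V-V\|=O_p(\kappa)$ and $\|\hat V\|_\infty=O_p(1)$. By Lemma 2 and (7),
$$
S(\hat V)-S(V)=O_p(\kappa\rho)+o_p(n^{-1/2})=o_p(n^{-1/2}).
$$

It remains to evaluate $\langle V,W\delta\rangle$. Since $g'-g_0'$ tends to zero uniformly,
$$
g(u_{ij})-g(U_{ij})=g_0'(U_{ij})X_{ij}^TJ\Delta+o(|\Delta|).
$$
Hence, in the sup norm,
$$
\delta=V\Delta+k(U)+o(|\Delta|),\qquad k=g-g_0+(g_0'g_1^TJ+\phi_n)\Delta .
$$
The function $k$ ranges over a nonrandom space of dimension $O(N)$, and $\|k\|_2\le C\rho$. Lemma 1(ii) gives $\langle V,Wk(U)\rangle=O_p(\rho^2)=o_p(n^{-1/2})$. Chebyshev's inequality gives $\langle V,WV\rangle=\Gamma_n^*+o_p(1)$. By Lemma 2, both $S(V)$ and $S(\hat V)$ therefore equal
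$$
\langle V,A\xi\rangle+\Gamma_n^*\Delta+o_p(n^{-1/2}+|\Delta|).\tag{16}
$$
The first term is $O_p(n^{-1/2})$, by (9) and its conditional variance.

*Step 3: existence.* Give $\mathcal S$ coordinates in an orthonormal basis $(k_l)$. On $\mathcal K$, consider the field with blocks $S(\hat V)$ and $(S\{k_l(u)\})_l$. For $q\ge3$ it is continuous, because $g'$ is continuous and the least squares problem for $\hat g_1$ is nonsingular by Lemma 1(i).

With probability tending to one, the field satisfies both sign conditions. On $|\Delta|=\rho$ this follows from (16) and $\rho\gg n^{-1/2}$. On $\|g-s_0\|_2=C_1\rho$ it follows from (15). So the field has a zero, which solves (2) and (3).

For $q=2$, use the continuous block $S(V)$ in place of $S(\hat V)$. At the resulting zero, (2) holds and $S(\hat Z)=S(\hat V)-S(V)=o_p(n^{-1/2})$. This proves (i). Using the second block alone, with $\alpha$ fixed, proves the assertion in Remark 2.

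*Step 4: the limit.* At any solution, (16) first gives $\Delta=O_p(n^{-1/2})$, and then
$$
\sqrt n(\bar\alpha-\alpha_0)=-(\Gamma_n^*)^{-1}\sqrt n\langle V,A\xi\rangle+o_p(1).\tag{17}
$$
Each $\xi_{ij}-\psi(\varepsilon_{ij})$ is bounded and vanishes unless $|\varepsilon_{ij}|\le h$. Its conditional second moment is thus $O(h)$, and its conditional mean is $O(h^\nu)=o(n^{-1/2})$. Consequently,
$$
\sqrt n\langle V,A\xi\rangle=n^{-1/2}\sum_iV_i^TA_i\psi(\varepsilon_i)+o_p(1).
$$
The summands are independent, bounded and centered. Since $A_i\Sigma_iA_i^T=W_i$, the normalized sum has covariance $\Gamma_n^*$. The Lindeberg theorem and the delta method prove (ii).

Finally, apply (ii) along the subsequences on which $\Gamma_n^*$ converges. As $J$ has full column rank, (1) holds if and only if every such limit equals $\Gamma$. By (6), this is equivalent to $\|\phi_n\|_2\to0$, which proves (iii). □
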